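# Projection Complexity of the Gaussian Smoothed Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian smoothed sliced Wasserstein distance compares distributions through noisy one-dimensional projections. The noise is added for privacy, and the available bound on the error made with $L$ projections is the Monte Carlo rate $L^{-1/2}$, as it is without noise. We ask whether the noise reduces the number of projections that are needed. We answer this question for every order $p$, for data in a ball of radius $R$ and for weighted sums of projections. When $p$ is even, we show that the integrand has Gevrey regularity of order exactly $3/2$ in the direction, with a sharp constant that does not depend on the dimension $d$. As a consequence, the number of projections needed for accuracy $\varepsilon$ is of order $(R/\sigma)^{d-1}\log^{3(d-1)/2}(1/\varepsilon)$, where $\sigma$ is the noise level. In the plane we find its exact asymptotics. For all other $p$, the optimal error is of order $L^{-(d+2p)/(2(d-1))}$. Finally, for even $p$, the best error that can be guaranteed in all dimensions at once is $L^{-1/2}\exp(-\Theta((\sigma\log L/R)^{2/3}))$.

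## 1 Introduction

Sliced Wasserstein distances are used in generative modeling and domain adaptation because transport on the line is cheap to compute. Their evaluation requires an integral over the sphere, which is replaced in practice by a sum over $L$ directions. The dependence of the error on $L$ is called the projection complexity [12].

A private variant, in which each projection is perturbed by Gaussian noise, was introduced in [16]. Rakotomamonjy, Alaya, Berar and Gasso [15] studied its topology, its sample complexity and its dependence on the noise level. Their bound on the projection complexity is of order $L^{-1/2}$, and the later version [1] has the same rate.

Faster rates are known for the distance without noise. Quasi-Monte Carlo directions are studied in [13], and spherical harmonics are used as control variates in [9]. The method of [10] has error $O(L^{-1/2-1/(d-1)})$ for Lipschitz integrands. These guarantees are polynomial in $L$, and the integrand is in general not even $C^1$, as stressed in the recent comparison [14]. Smoothness has been exploited for slicing radial kernels [6], where the integrand is explicit.

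However, to our knowledge, the effect of the privacy noise on the projection complexity has not been examined. In this work, we determine it. For $p=2$, the usual choice, the noise makes the number of projections polylogarithmic in the accuracy, whereas it is polynomial without noise. One might expect the error to decay exponentially in the degree of the quadrature, since smoothed densities are entire functions. This is false: the tails of the noise limit the decay to a stretched exponential with exponent $2/3$, whose constant we compute. Our lower bounds hold for all randomized rules with arbitrary real weights.

The proofs borrow several ideas. Lower bounds through spherical harmonics go back to the approximation of zonoids [3], and the exponent $(d+2p)/(2(d-1))$ appears for sums of powers of linear forms in [11]. We use a trace–rank inequality as in [7, 17], and a randomized projection scheme from [8, 18]. Our hardest examples lead to the minimum mean square error (MMSE) in Gaussian noise [5], whose lack of analyticity at zero signal strength is studied in [19]. The main new ingredient is a sharp, dimension-free bound on all derivatives of smoothed quantiles with respect to the direction.

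Section 2 fixes the notation. Section 3.1 treats regularity, Section 3.2 the projection complexity in fixed dimension, and Section 3.3 the dependence on the dimension. Limitations are discussed in Section 4. The longer proofs are in the appendix.

## 2 Preliminaries

**Notations.** Let $d\ge2$, $p\ge1$ and $R,\sigma>0$, and put $\rho=R/\sigma$. We write $u_d$ for the uniform probability on $\mathbb S^{d-1}$ and $I(g)=\int g\,du_d$. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$, and $\bar\Phi=1-\Phi$. The norm $\|\nabla^mg\|_{\rm HS}$ is the Euclidean norm of the array of all $d^m$ partial derivatives of order $m$.

**Gaussian smoothed sliced Wasserstein distance.** Let $\mathcal R_\theta\mu$ be the law of $\theta^\top X$ for $X\sim\mu$, and let $\mathcal N_\sigma=\mathcal N(0,\sigma^2)$. For $\theta\in\mathbb R^d$, set
$$g_{\mu,\nu}(\theta)=\sigma^{-p}\,W_p^p(\mathcal R_\theta\mu*\mathcal N_\sigma,\ \mathcal R_\theta\nu*\mathcal N_\sigma).$$
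The distance of [15, 16] is given by $G_\sigma\mathrm{SWD}_p^p(\mu,\nu)=\sigma^pI(g_{\mu,\nu})$.

Let $\mathcal G_d$ be the set of the functions $g_{\mu,\nu}$ with $\mu,\nu$ supported in the closed centered ball of radius $R$. These functions are even, continuous and at most $(2\rho)^p$ on the sphere. The class is invariant under $O(d)$ and depends on $(R,\sigma)$ only through $\rho$. All proofs therefore take $\sigma=1$.

**Definition 1.** A *rule with $L$ projections* is a map $\widehat I(g)=\sum_{l=1}^Lw_lg(\theta_l)$. The directions $\theta_l\in\mathbb S^{d-1}$ and the weights $w_l\in\mathbb R$ may be random, but do not depend on $g$. The optimal error is
$$\mathcal E_L(d)=\inf_{\widehat I}\ \sup_{g\in\mathcal G_d}\big(\mathbf E|\widehat I(g)-I(g)|^2\big)^{1/2}.$$

This covers Monte Carlo, quasi-Monte Carlo, orthogonal and determinantal sampling, and the control variates of [9].

**Spherical harmonics.** We use the standard facts in [4, Chapter 1]. Let $\Pi_j$ be the projection of $L^2(u_d)$ onto the harmonics of degree $j$. This space has dimension $N_j$, which is nondecreasing in $j$, and Laplace eigenvalue $\lambda_j=j(j+d-2)$. Its reproducing kernel is $N_jP_j(\theta^\top\theta')$, where $P_j$ is the Gegenbauer polynomial with $|P_j|\le P_j(1)=1$. Homogeneous polynomials of degree $n$ span the harmonics of degrees $n,n-2,\dots$, a space of dimension $M_n=\binom{n+d-1}{n}$. We set
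$$T_k(g)^2=\sum_{j\ge k}\|\Pi_jg\|_2^2,\qquad \tau_k=\sup_{g\in\mathcal G_d}T_k(g),\qquad a_j=\sup_{g\in\mathcal G_d}\|\Pi_jg\|_2 .$$

## 3 Theoretical Properties

Throughout, $p$ and $\rho$ are fixed.

### 3.1 Regularity with respect to the direction

We begin with the smoothness that the noise gives to the integrand.

**Theorem 1.** *Let $p$ be even and $0<b<\pi/2$. There is $C=C(p,\rho,b)$ such that, for all $d$, $g\in\mathcal G_d$, $m\ge0$ and $\|\theta\|\le1$,*
$$\|\nabla^mg(\theta)\|_{\rm HS}\le C\,(\rho/b)^m\,(m!)^{3/2}.$$
*For $b>\pi/2$, no such bound holds in any fixed dimension $d\ge2$.*

In particular, the exponent $3/2$ cannot be lowered. The proof shows that the quantile of level $\Phi(z)$ is analytic in $\theta$ with a radius of about $\pi/(2\rho|z|)$. Averaging over $z$ then costs a factor $\mathbf E|Z|^m\le\sqrt{m!}$.

We next translate this into the decay of the harmonic expansion. Put
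$$\psi(t)=\frac32\Big(\frac{\pi t}{2\rho}\Big)^{2/3}.$$

**Proposition 1.** *Let $p$ be even.*

1. *Let $t\to\infty$, with $k,d$ varying so that $t^2\le k(k+d)$ and $t^{2/3}=o(k)$. Then $\log\tau_k\le-(1-o(1))\psi(t)$.*
2. *Let $k\to\infty$ through even integers, with $d=O(k)$. Then, uniformly over even $j\le k$,*
$$\log a_j\ge-(1+o(1))\,\psi\big(\sqrt{k(k+d)}\big).$$

For the other orders, the zeros of the difference of the two quantile functions limit the regularity.

**Proposition 2.** *Let $p\ge1$ not be an even integer, and fix $d$. Then $\tau_k\le Ck^{-p-1/2}$ for $k\ge1$. Moreover, the integrand $g(\theta)=\rho^p|\theta_1|^p$, given by two Dirac masses, satisfies $\|\Pi_jg\|_2\ge c(1+j)^{-p-1}$ for every even $j$. The constants $c,C>0$ depend on $p,\rho,d$.*

### 3.2 Projection complexity

Two lemmas connect these estimates with rules. The first uses the scheme of [8, 18].

**Lemma 1.** *Let $1\le k_1\le\dots\le k_J$ and $D_i=\sum_{j<k_i}N_j$, and let $n_1,\dots,n_J,n$ be positive integers. Define*
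$$v_0=(2\rho)^{2p},\qquad v_i=\tau_{k_i}^2+(D_i/n_i)\,v_{i-1}.$$
*Some rule with $n_1+\dots+n_J+n$ projections has mean square error at most $v_J/n$ on $\mathcal G_d$.*

*Proof.* Let $K_i$ be the reproducing kernel of the harmonics of degree less than $k_i$, so that $K_i(\theta,\theta)=D_i$. Start from $f_0=0$. At step $i$, draw $n_i$ fresh uniform directions and set
$$f_i=f_{i-1}+\frac1{n_i}\sum_l(g-f_{i-1})(\theta_l)\,K_i(\theta_l,\cdot).$$
Given the past, $f_i$ has mean $\sum_{j<k_i}\Pi_jg$ and variance at most $(D_i/n_i)\|g-f_{i-1}\|_2^2$. By induction, $\mathbf E\|g-f_i\|_2^2\le v_i$. The rule adds to $I(f_J)$ the average of $g-f_J$ over $n$ fresh directions. ∎

**Lemma 2.** *Suppose that $M_n>L$, and put $\beta=(1/L-1/M_n)\max(1,M_n/N_{2n})$. For every rule with $L$ projections, there are $\bar\varepsilon_0,\bar\varepsilon_2,\dots,\bar\varepsilon_{2n}\ge0$, with sum at least $\beta/(1+\beta)$, such that the worst-case mean square error is at least $\sum_j\bar\varepsilon_j\|\Pi_jg\|_2^2$ for every $g\in\mathcal G_d$. In particular,*
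$$\mathcal E_L(d)^2\ge\frac{\beta}{(1+\beta)(n+1)}\ \min_{j\le2n,\ j\text{ even}}a_j^2.\tag{1}$$

*Proof.* Fix a realization of the rule. Put $s=\sum_lw_l$, $\varepsilon_0=(s-1)^2$ and, for $j\geq1$,
$$\varepsilon_j=\sum_{l,l'}w_lw_{l'}P_j(\theta_l^\top\theta_{l'})\ge0.$$
Schur orthogonality gives
$$\int_{O(d)}|(\widehat I-I)(g\circ O)|^2\,dO\ge\sum_{j\le 2n}\varepsilon_j\|\Pi_jg\|_2^2 .$$
Indeed, for polynomial $g$ there is equality when all $j$ are included, and the inequality passes to uniform limits. As $\mathcal G_d$ is invariant under $O(d)$, we may take $\bar\varepsilon_j=\mathbf E\varepsilon_j$.

Let $G$ be the reproducing kernel of the homogeneous polynomials of degree $n$, divided by $M_n$. Then $G(\theta,\theta')=\xi(\theta)^\top\xi(\theta')$ for unit vectors $\xi(\theta)$, and $I(G(\theta,\cdot)^2)=1/M_n$. Expand $G^2=\sum c_jP_j$ over even $j\le2n$. The kernel $G^2$ is positive definite, so $c_j\ge0$. Also $\sum c_j=1$, $c_0=1/M_n$, and $c_j\le N_j/M_n$ because $|P_j|\le1$.

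The symmetric matrix $\sum_lw_l\xi(\theta_l)\xi(\theta_l)^\top$ has trace $s$ and rank at most $L$. Its squared Frobenius norm is thus at least $s^2/L$. This means that
$$\sum_{j\ge2}c_j\varepsilon_j\ge s^2(1/L-1/M_n).$$
Since $c_j\le\min(1,N_{2n}/M_n)$, the sum of the $\varepsilon_j$ over even $j\le2n$ is at least $(s-1)^2+\beta s^2\ge\beta/(1+\beta)$. ∎

We can now state the main result.

**Theorem 2.** *Let $p$ be even, fix $d$, and put $k_L=((d-1)!\,L)^{1/(d-1)}$. As $L\to\infty$,*
$$e^{-(1+o(1))\psi(2k_L)}\le\mathcal E_L(d)\le e^{-(1-o(1))\psi(k_L)}.$$
*The upper bound is attained by a deterministic rule with positive weights. For $d=2$,*
$$\log\mathcal E_L(2)\sim-\frac32\Big(\frac{\pi\sigma L}{R}\Big)^{2/3},$$
*and equally spaced directions achieve this rate.*

*Proof.* Let $n$ be the least integer with $M_n>L$. Then $n\sim k_L$ and $\beta\ge1/(L(L+1))$. The lower bound follows from (1) and Proposition 1(2), since $\log L=o(\psi(k_L))$.

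Let $k$ be the largest even integer with $M_k\le L$, so that $k\sim k_L$. By Carathéodory's theorem, some convex combination of at most $M_k$ point evaluations integrates exactly all even harmonics of degree at most $k$. Since $g$ is even and $\|\Pi_jg\|_\infty\le\sqrt{N_j}\|\Pi_jg\|_2$, its error is at most
$$2\sum_{j>k}\sqrt{N_j}\,\tau_j\le e^{-(1-o(1))\psi(k)}.$$
Here we used Proposition 1(1) with $t=j$. When $d=2$, the angles $\pi l/L$ with equal weights are exact on even harmonics of degree less than $2L$. The same estimate then matches the lower bound. ∎

**Remark 1.** Put
$$\Lambda=\frac R{\pi\sigma}\Big(\frac23\log\frac1\varepsilon\Big)^{3/2}.$$
As $\varepsilon\to0$, the number of projections needed for error $\varepsilon$ lies between $\Lambda^{d-1}/(d-1)!$ and $(2\Lambda)^{d-1}/(d-1)!$, up to factors $1+o(1)$. In the plane it is asymptotic to $\Lambda$. Both bounds are divided by $2^{d-1}$ when the noise level is doubled.

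The remaining orders behave differently.

**Theorem 3.** *Let $p\ge1$ not be an even integer, and fix $d$. Then, with constants depending on $p,\rho,d$,*
$$\mathcal E_L(d)\asymp L^{-\frac{d+2p}{2(d-1)}}\qquad(L\to\infty).$$

*Proof.* In Lemma 1, take $k_i=2^i$ and $n_i=\lceil2^{2p+2}\rceil D_i$. Proposition 2 gives $v_J\le C2^{-J(2p+1)}$, while $\sum_in_i\asymp2^{J(d-1)}$. Take the largest $J$ with $\sum_in_i\le L/2$, and take $n=\lfloor L/2\rfloor$. The mean square error is then $O(L^{-1-(2p+1)/(d-1)})$.

Conversely, let $n$ be the least integer with $M_n\ge2L$. Then $n\asymp L^{1/(d-1)}$ and $M_n/N_{2n}\asymp n$, so that $\beta\asymp n/L=O(1)$. Lemma 2, applied to $g=\rho^p|\theta_1|^p$, gives $\mathcal E_L(d)^2\ge c\,n^{-2p-2}\cdot n/L$. ∎

Thus, for these orders, arbitrary smoothed distributions are no harder to slice than two Dirac masses.

**Remark 2.** The noise is essential in Theorem 2. Take $\sigma=0$ and $p=2$. The uniform laws on $\{\pm x\}$ and $\{\pm y\}$ have the integrand $h_{x,y}=(|\theta^\top x|-|\theta^\top y|)^2$. Averaging $h_{x,0}+h_{0,y}-h_{x,y}$ over $\|y\|=R$ gives a positive multiple of $|\theta^\top x|$. The lower bound just proved for $p=1$ uses only these functions. Hence every rule has worst-case error at least $cL^{-(d+2)/(2(d-1))}$, which is the classical zonoid obstruction [3].

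### 3.3 Dimension dependency

The Monte Carlo bound does not depend on $d$. Since Theorem 1 does not either, we can ask how much of the gain survives in all dimensions.

**Theorem 4.** *Let $p$ be even. For all large $L$,*
$$\sup_{d\ge2}\mathcal E_L(d)=L^{-1/2}\exp\Big(-c_L\Big(\frac{\sigma\log L}{R}\Big)^{2/3}\Big)\qquad\text{with }1.7\le c_L\le2.6.$$

*Proof. Upper bound.* Given $d$, let $k$ be the least integer with $\binom{k+d}k>L^{0.99}$. Then $D=\sum_{j<k}N_j\le L^{0.99}$. Apply Lemma 1 with $k_i=k$, $n_i=2D$, $J=\lceil\log_2L\rceil$ and $n=\lceil L/2\rceil$. For large $L$, this uses at most $L$ projections and gives
$$\mathcal E_L(d)^2\le\frac2L\Big(2\tau_k^2+\frac{(2\rho)^{2p}}L\Big).$$
It remains to bound $\tau_k$. From $\log(ex)\le2\sqrt{x/e}$, we get
$$0.99\log L\le k\log\frac{e(k+d)}k\le\frac2{\sqrt e}\sqrt{k(k+d)}.$$

If $k\ge(\log L)^{3/4}$, Proposition 1(1) applies with $t=0.8\log L$. This suffices, because $\frac32(0.4\pi)^{2/3}>1.74$.

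If $k<(\log L)^{3/4}$, we use Theorem 1 with $b=1$, and inequality (6) of Appendix B.2 with $m=k$. We have
$$\lambda_1\cdots\lambda_k=(k!)^2\binom{k+d-2}k\ge\frac{(k!)^2L^{0.99}}{(k+1)^2}.$$
Hence $\tau_k\le C\rho^k\sqrt{k!}\,(k+1)L^{-0.495}=L^{-0.495+o(1)}$, which also suffices.

*Lower bound.* Let $n$ be the least integer with $\binom{6n-1}n\ge2L$, and take $d=5n$. Then $\beta\ge1/(2L)$ and $\log L\sim n\log(6^6/5^5)$. Therefore $\sqrt{2n(2n+d)}=\sqrt{14}\,n\le1.4\log L$ for large $L$. We conclude by (1) and Proposition 1(2), since $\frac32(0.7\pi)^{2/3}<2.54$. ∎

The gain over $L^{-1/2}$ therefore exceeds every power of $\log L$, but it is smaller than every power of $L$. Dimensions of order $\log L$ already show this limit.

## 4 Conclusion

We have determined how the privacy noise affects the number of projections needed for the sliced Wasserstein distance. The answer depends on whether $p$ is even, and for even $p$ it is governed by the exponent $2/3$ and the ratio $R/\sigma$.

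The results cover empirical measures, provided the projections are convolved with the Gaussian as in the definition. Replacing this convolution by one noise draw per point adds a separate error. We have also kept $\sigma$ fixed as $L$ grows, and we have not studied the privacy accounting that links the two. Our lower bounds concern the rules of Definition 1, and not methods that choose directions from the data. The exact constants in Theorem 2 for $d\ge3$ and in Theorem 4 remain open.

## References

[1] M. Z. Alaya, A. Rakotomamonjy, M. Berar, G. Gasso. Gaussian-smoothed sliced probability divergences. arXiv:2404.03273.

[2] W. Arveson. Subalgebras of C\*-algebras III: multivariable operator theory. *Acta Math.*, 1998.

[3] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.

[4] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

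[5] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. arXiv:1004.3332.

[6] J. Hertrich, T. Jahn, M. Quellmalz. Fast summation of radial kernels via QMC slicing. *ICLR*, 2025.

[7] A. Hinrichs, D. Krieg, E. Novak, J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. arXiv:2004.00274.

[8] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 2019.

[9] R. Leluc, A. Dieuleveut, F. Portier, J. Segers, A. Zhuman. Sliced-Wasserstein estimation with spherical harmonics as control variates. *ICML*, 2024.

[10] R. Leluc, F. Portier, J. Segers, A. Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. *Bernoulli*, 2025.

[11] Y. Li, H. Lin, D. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023.

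[12] K. Nadjahi, A. Durmus, L. Chizat, S. Kolouri, S. Shahrampour, U. Şimşekli. Statistical and topological properties of sliced probability divergences. *NeurIPS*, 2020.

[13] K. Nguyen, N. Bariletto, N. Ho. Quasi-Monte Carlo for 3D sliced Wasserstein. *ICLR*, 2024.

[14] V. Petrovic, R. Bardenet, A. Desolneux. Repulsive Monte Carlo on the sphere for the sliced Wasserstein distance. *TMLR*, 2026.

[15] A. Rakotomamonjy, M. Z. Alaya, M. Berar, G. Gasso. Statistical and topological properties of Gaussian smoothed sliced probability divergences. arXiv:2110.10524.

[16] A. Rakotomamonjy, L. Ralaivola. Differentially private sliced Wasserstein distance. *ICML*, 2021.

[17] J. Vybíral. A variant of Schur's product theorem and its applications. arXiv:1909.11726.

[18] G. Wasilkowski, H. Woźniakowski. The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.*, 2007.

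[19] Y. Zhang. Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity. arXiv:2609.15048.

## A Additional definitions

### A.1 Smoothed quantiles

For $X\sim\mu$ with $\|X\|\le\rho$, define $Q_\mu(\theta,z)$ by
$$\mathbf E\,\Phi(Q_\mu(\theta,z)-\theta^\top X)=\Phi(z).$$
Then $|Q_\mu-z|\le\rho\|\theta\|$, and $Q_\mu$ is real analytic by the implicit function theorem. The quantile formula for $W_p$ reads
$$g_{\mu,\nu}(\theta)=\mathbf E|h(\theta,Z)|^p,\qquad h=Q_\mu-Q_\nu.\tag{2}$$

### A.2 An algebra of Taylor polynomials

Let $\mathcal A_m$ be the algebra of complex polynomials in $v\in\mathbb C^d$, modulo terms of degree greater than $m$. Write its elements as $P=\sum_{j\le m}\langle S_j,v^{\otimes j}\rangle$ with symmetric tensors $S_j$. Give it the Hilbert norm $(\sum_j\|S_j\|_{\rm HS}^2)^{1/2}$. This is a truncation of the Drury–Arveson space [2].

We write $\|P\|$ for the *operator norm* of multiplication by $P$. This makes $\mathcal A_m$ a commutative Banach algebra, and $\|P\|\ge\|S_m\|_{\rm HS}$. Multiplication by $x^\top v$ sends $S_j$ to the symmetrization of $x\otimes S_j$. Hence $\|x^\top v\|\le\|x\|$.

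Let $\mathcal I$ be the ideal of elements without constant term. For $f$ smooth near $\theta$, let $J_rf\in\mathcal A_m$ be the Taylor polynomial of $v\mapsto f(\theta+rv)$. The map $J_r$ is multiplicative, and
$$\|\nabla^mf(\theta)\|_{\rm HS}\le m!\,r^{-m}\|J_rf\|.\tag{3}$$

We also use von Neumann's inequality: if $B$ is a Hilbert space operator with $\|B\|\le b$ and $F$ is entire, then $\|F(B)\|\le\max_{|w|\le b}|F(w)|$.

### A.3 Zonal functions

Write $(a)_i=a(a+1)\cdots(a+i-1)$. The coordinate $\theta_1$ has density $\omega_d(1-t^2)^{(d-3)/2}$, with $\omega_d\ge1/\pi$. Rodrigues' formula in the variable $x=t^2$ is
$$P_{2i}(\sqrt x)\,x^{-1/2}(1-x)^{\frac{d-3}2}=\frac{P_{2i}(0)}{(1/2)_i}\,\frac{d^i}{dx^i}\Big[x^{i-\frac12}(1-x)^{i+\frac{d-3}2}\Big].$$
Put $\kappa_i=\omega_d\sqrt{N_{2i}}\,|P_{2i}(0)|$. Let $f$ be smooth on $[0,1]$, or let $f(x)=x^{p/2}$. Integration by parts gives
$$\|\Pi_{2i}[f(\theta_1^2)]\|_2=\frac{\kappa_i}{(1/2)_i}\,\Big|\int_0^1f^{(i)}(x)\,x^{i-\frac12}(1-x)^{i+\frac{d-3}2}\,dx\Big|.\tag{4}$$
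We have $|P_{2i}(0)|=(1/2)_i/(\frac{d-1}2)_i$, so $\kappa_i\asymp1$ for fixed $d$. Since $N_{2i}\ge(d-1)_{2i}/(2i)!$, we also have $N_{2i}P_{2i}(0)^2\ge(1/2)_i/i!$. Thus $\kappa_i\ge1/(\pi\sqrt{2i})$ for all $d$ and all $i\ge1$.

## B Proofs

### B.1 Proof of Theorem 1

**Lemma 3.** *Let $0<b<\pi/2$. There are $K,z_*\ge1$, depending only on $\rho$ and $b$, with the following property. For all $d,m,\mu,z$ and $\|\theta\|\le2$,*
$$\|J_{r(z)}Q_\mu(\cdot,z)-Q_\mu(\theta,z)\|\le K,\qquad\text{where }r(z)=\frac b{\rho\max(|z|,z_*)}.$$

*Proof.* Put $U=Q_\mu(\theta,z)-\theta^\top X$, so that $|U-z|\le4\rho$. Put $A=rX^\top v\in\mathcal I$, so that $\|A\|\le r\rho$. The element $y=J_rQ_\mu(\cdot,z)-Q_\mu(\theta,z)$ solves
$$\mathbf E[\Phi(U+y-A)-\Phi(U)]=0,\qquad y\in\mathcal I.\tag{5}$$
This solution is unique. Indeed, the difference of two solutions is annihilated by an element with constant term $\mathbf E\phi(U)>0$, and such an element is invertible. It therefore suffices to construct a solution of bounded norm.

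• *Large $|z|$.* By symmetry, let $z>0$. Suppose that $r\le b/(\rho z)$, and put $B=zA$ and $\eta=zy$. Then $\|B\|\le b$. Define the entire function
$$\epsilon_U(w)=\frac{\bar\Phi(U+w/z)}{\bar\Phi(U)}-e^{-w}.$$
It vanishes at $0$, and
$$\epsilon_U'(w)=e^{-w}-\frac{\phi(U)}{z\bar\Phi(U)}\,e^{-wU/z-w^2/(2z^2)}.$$
By Mills' ratio, $\epsilon_U\to0$ as $z\to\infty$, locally uniformly in $w$ and uniformly for $|U-z|\le4\rho$.

Let $\widetilde{\mathbf E}$ be the expectation under the probability proportional to $\bar\Phi(U)\,d\mu$, and let $M=\widetilde{\mathbf E}e^B$. Equation (5) becomes
$$e^{-\eta}M=1-\widetilde{\mathbf E}\,\epsilon_U(\eta-B).$$

Since $b<\pi/2$, the set $\{e^w:|w|\le b\}$ is compact in the open right half-plane. It lies in a disc $\{|\zeta-c|\le qc\}$ with $c>0$ and $q<1$. Von Neumann's inequality gives $\|e^B-c\|\le qc$, and averaging gives $\|M-c\|\le qc$. The logarithmic series about $c$ then defines $\log M\in\mathcal I$, with
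$$\|\log M\|\le K_0:=|\log c|-\log(1-q).$$

Consider the map
$$\eta\mapsto\log M-\log\big(1-\widetilde{\mathbf E}\,\epsilon_U(\eta-B)\big)$$
on the ball of radius $K_0+1$ in $\mathcal I$. Apply Cauchy's estimates to the Taylor coefficients of $\epsilon_U$. They show that the norm and the Lipschitz constant of the second term tend to $0$ as $z\to\infty$, uniformly in $d,m,\mu,\theta$. For $z\ge z_0(\rho,b)\ge1$, the map is thus a contraction of the ball into itself. Its fixed point solves (5), and $\|y\|\le K_0+1$.

• *The case $|z|\le z_0$.* Write $\Phi(U+w)-\Phi(U)=\phi(U)(w+\varpi_U(w))$. The entire functions $\varpi_U$ vanish to second order at $0$ and are uniformly bounded on the unit disc. Let $\widehat{\mathbf E}$ be the expectation under the probability proportional to $\phi(U)\,d\mu$. Equation (5) becomes
$$y=\widehat{\mathbf E}[A-\varpi_U(y-A)].$$
Suppose that $r\rho\le\delta$, with $\delta$ small. On the ball of radius $2\delta$ in $\mathcal I$, the right side has norm at most $\delta+C\delta^2$ and Lipschitz constant at most $C\delta$. For some $\delta=\delta(\rho,z_0)\le1/2$, it is a contraction of this ball into itself.

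We conclude by taking $K=K_0+1$ and $z_*=\max(z_0,b/\delta)$. ∎

Lemma 3 gives $\|J_{r(z)}h(\cdot,z)\|\le K_1:=4\rho+2K$. For even $p$, we have $|h|^p=h^p$. Multiplicativity and (3) then give
$$\|\nabla^m_\theta\,h^p\|_{\rm HS}\le K_1^p\,m!\,(\rho/b)^m\max(|z|,z_*)^m.$$
This justifies differentiating (2) under the expectation. The bound of Theorem 1 follows from $\mathbf E|Z|^m\le\sqrt{m!}$ and $z_*^m\le e^{z_*^2/2}\sqrt{m!}$. Its sharpness is proved at the end of B.3.

### B.2 Proof of Proposition 1(1)

We first show that, for $g$ smooth near the sphere and $1\le m\le k$,
$$T_k(g)^2\le\frac{I(\|\nabla^mg\|_{\rm HS}^2)}{\lambda_k\lambda_{k-1}\cdots\lambda_{k-m+1}}.\tag{6}$$
Let $f=\sum_{j\ge k}\Pi_jg$, and let $\nabla_S$ be the tangential gradient. For a homogeneous harmonic $Y$ of degree $j$, the components of $\nabla_SY=\nabla Y-j\theta Y$ involve only the degrees $j\pm1$. So the components of $\nabla_Sf$ involve only degrees at least $k-1$. Hence
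$$\|\nabla_Sf\|_2^2=\langle\nabla_Sg,\nabla_Sf\rangle=\langle\nabla g,\nabla_Sf\rangle\le\Big(\sum_iT_{k-1}(\partial_ig)^2\Big)^{1/2}\|\nabla_Sf\|_2.$$
Since $\lambda_kT_k(g)^2\le\|\nabla_Sf\|_2^2$, we get $\lambda_kT_k(g)^2\le\sum_iT_{k-1}(\partial_ig)^2$. Iterating proves (6).

Now fix $b<\pi/2$ and $0<\eta<1$. Put $s=((1-\eta)bt/\rho)^{2/3}$ and $m=\lfloor s\rfloor$. Since $m=o(k)$, eventually
$$\lambda_{k-m+1}\ge(1-\eta)^2k(k+d)\ge(1-\eta)^2t^2.$$
Theorem 1 and (6) give
$$\tau_k\le C(m!/s^m)^{3/2}=e^{-(3/2+o(1))s}.$$
Let $\eta\to0$ and $b\to\pi/2$. ∎

### B.3 Proof of Proposition 1(2)

For $j=0$, two Dirac masses give $a_0\ge\rho^pI(\theta_1^p)\ge\rho^pd^{-p/2}$, which is enough. Let $j=2i\ge2$, fix $0<\rho'<\rho$, and put $\ell=\sqrt{k(k+d)}$. Define
$$\chi(a)=e^{-a^2/2}\,\mathbf E\operatorname{sech}(aZ).$$
This is the MMSE of a random sign $S$ observed through $aS+Z$.

• *Reduction to $\chi$.* Let $q(a,z)$ solve $\frac12\Phi(q-a)+\frac12\Phi(q+a)=\Phi(z)$. Differentiating gives $\partial_aq=\tanh(aq)$. The variable $q(a,Z)$ has density $\phi(x)e^{-a^2/2}\cosh(ax)$, so
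$$\mathbf E(\partial_aq(a,Z))^2=1-\chi(a).$$
All derivatives of $q$ in $a$ are polynomials in $a$, $q$ and $\tanh(aq)$, and $|q|\le|z|+|a|$. Therefore
$$\Psi(a,\alpha,\alpha')=\mathbf E\big(q(a+\alpha,Z)-q(a,Z)+\alpha'\big)^p$$
is $C^\infty$ on $\mathbb R^3$, and $\partial_\alpha^2\partial_{\alpha'}^{p-2}\Psi(a,0,0)=p!\,(1-\chi(a))$.

Let $x=(\rho',0,\dots,0)$, $y\in\mathbb S^{d-1}$ and $|t|,|t'|\le\delta_0:=(\rho-\rho')/2$. Take $\mu$ uniform on $\{\pm x\}$ and $\nu$ uniform on $\{t'y\pm(x+ty)\}$. Then
$$g_{\mu,\nu}(\theta)=\Psi(\rho'\theta_1,\ t\,\theta^\top y,\ t'\theta^\top y).$$
Let $H(t,t')\in L^2(u_d)$ be obtained by averaging this function over $y\sim u_d$ and applying $\Pi_j$. We have $\|H\|_2\le a_j$. The derivatives of $H$ of any given order are bounded independently of $d$ and $j$. Moreover,
$$\partial_t^2\partial_{t'}^{p-2}H(0,0)=-p!\,I(\theta_1^p)\,\Pi_j[\chi(\rho'\theta_1)].$$

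Fix an integer $m>p$ and let $0<\delta\le\delta_0$. The Taylor polynomial of $H$ of degree $m-1$ has norm at most $a_j+C_m\delta^m$ on $[-\delta,\delta]^2$. By equivalence of norms on polynomials of that degree, the last derivative has norm at most $C'_m\delta^{-p}(a_j+\delta^m)$. Choose $\delta=\delta_0(a_j/(2\rho)^p)^{1/m}$, or let $\delta\to0$ if $a_j=0$. This gives
$$d^{-p/2}\,\|\Pi_j[\chi(\rho'\theta_1)]\|_2\le C''_m\,a_j^{1-p/m}.\tag{7}$$

• *Harmonics of $\chi$.* Let $\zeta$ be the exit time of a Brownian motion $B_t$ from $(-1,1)$, independent of $Z$. It has an exponential tail, and $\mathbf Ee^{-x^2\zeta/2}=\operatorname{sech}x$. The martingale $e^{\pi^2t/8}\cos(\pi B_t/2)$ shows that $\mathbf P(\zeta>t)\ge e^{-\pi^2t/8}$. We obtain
$$\chi(\rho'\theta_1)=\mathbf Ee^{-V\theta_1^2},\qquad V=\rho'^2(1+\zeta Z^2)/2.$$
In (4), all values of $V$ contribute with the same sign $(-1)^i$. With $\Gamma$ an independent Gamma variable of shape $i+\frac12$, a change of variables yields
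$$\|\Pi_{2i}[\chi(\rho'\theta_1)]\|_2=\kappa_i\,\mathbf E\Big[\sqrt{\pi/V}\,(1-\Gamma/V)^{i+\frac{d-3}2}\,\mathbf 1_{\Gamma<V}\Big].\tag{8}$$

Put $\xi=(2\ell^2/(\pi\rho'^2))^{1/3}$ and $s=\rho'^2\xi^2/2$. Note that $s/k\to\infty$. We have
$$\mathbf P(V\ge s)\ge\mathbf P(\zeta>2\xi/\pi)\,\mathbf P(Z^2>\pi\xi/2)\ge e^{-(1+o(1))\pi\xi/2}.$$
The probability $\mathbf P(V>s^2)\le Ce^{-cs}$ is negligible in comparison. Markov's inequality gives $\mathbf P(\Gamma\le i+1)\ge1/(2i+2)$. On the event $\{s\le V\le s^2,\ \Gamma\le i+1\}$, since $i\le k/2$,
$$(1-\Gamma/V)^{i+\frac{d-3}2}\ge\Big(1-\frac{k+2}{2s}\Big)^{\frac{k+d}2}=e^{-(1+o(1))\ell^2/(4s)}=e^{-(1+o(1))\pi\xi/4}.$$
The other factors in (8) are at least a fixed negative power of $k$. Uniformly in $1\le i\le k/2$, the logarithm of (8) is therefore at least
$$-(1+o(1))\frac{3\pi\xi}4=-(1+o(1))\,\frac32\Big(\frac{\pi\ell}{2\rho'}\Big)^{2/3}.$$
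Insert this into (7). Let $k\to\infty$, and then let $m\to\infty$ and $\rho'\to\rho$. ∎

• *Sharpness in Theorem 1.* Suppose that the derivative bound held for some $b>\pi/2$ and some fixed $d$. The argument of B.2 would give $\log\tau_k\le-(1-o(1))\frac32(bk/\rho)^{2/3}$. Since $a_k\le\tau_k$, this contradicts Proposition 1(2). ∎

### B.4 Proof of Proposition 2

For $f(x)=x^{p/2}$, formula (4) gives
$$\|\Pi_{2i}|\theta_1|^p\|_2=\kappa_i\,\frac{|(-p/2)_i|}{(1/2)_i}\,\mathrm B\Big(\frac{p+1}2,\ i+\frac{d-1}2\Big),$$
where $\mathrm B$ is the Beta function. This never vanishes, because $p/2$ is not an integer. By Stirling's formula, it is of order $(1+i)^{-p-1}$. This proves the second claim.

For the first claim, let $m=\lceil p\rceil+1$, and let $\Delta_\delta^m$ be the $m$-th forward difference with step $\delta$.

**Lemma 4.** *Let $f$ be holomorphic on $\{|w|<8\}$, bounded by $1$ and real on the real axis. For $0<\delta\le1/m$,*
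$$\int_{-1}^1\big|\Delta^m_\delta(|f|^p)\big|^2\,dx\le C_p\,\delta^{2p+1}.$$

*Proof.* Assume $f\not\equiv0$. Let $\epsilon=\max_{|w|\le4}|f|$, and let $n_0$ be the number of zeros in $\{|w|\le4\}$. The Blaschke factor of each such zero, for the disc of radius $8$, has modulus at most $4/5$ on $\{|w|\le4\}$. Thus $\epsilon\le(4/5)^{n_0}$. Cauchy's estimate gives $|f'|\le\epsilon$ on $\{|w|\le3\}$.

Let $\varrho(x)$ be the minimum of $1$ and the distance from $x$ to these zeros. For real $|x|\le2$, we have $|f|\le2\epsilon\varrho(x)$ on the closed disc of center $x$ and radius $\varrho(x)$. In the open disc $f$ has no zero, so $|f|^p$ extends holomorphically from the real diameter as $(\pm f)^p$. Hence
$$|(|f|^p)^{(m)}(x)|\le C\epsilon^p\varrho(x)^{p-m}.$$

Let $|x|\le1$. If $\varrho(x)>2m\delta$, we use this derivative bound on $[x,x+m\delta]$. Otherwise we use $|f|\le6m\epsilon\delta$ on that interval. In both cases,
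$$|\Delta_\delta^m(|f|^p)(x)|\le C\epsilon^p\delta^m(\delta+\varrho(x))^{p-m}.$$
The square of this bound has integral at most $C\epsilon^{2p}(1+n_0)\delta^{2p+1}$. Finally, $\epsilon^{2p}(1+n_0)$ is bounded. ∎

Apply Lemma 3 with $b=1$. By (3), the Taylor series of $h(\cdot,z)$ at any point of the sphere converges on the complex ball of radius $r(z)/2$, and is bounded there by $2K_1$. It represents $h$ at the real points of this ball, by real analyticity.

Let $O_t$ be the rotation of angle $t$ in a coordinate plane, and put $\gamma=\min(r(z),1)/32$. The function $t\mapsto h(O_t\theta,z)$ then extends holomorphically to the disc of radius $8\gamma$ about every real point, with the same bound. Cover $[0,2\pi]$ by $O(1/\gamma)$ intervals of length $2\gamma$ and rescale Lemma 4. This gives
$$\int_0^{2\pi}\big|\Delta_\delta^m|h(O_t\theta,z)|^p\big|^2dt\le C(\delta/\gamma)^{2p+1}$$
for $\delta\le\gamma/m$. The same bound is trivial for larger $\delta$.

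Since $1/\gamma\le C(1+|z|)$, Minkowski's inequality in (2) shows that the $m$-th differences of $t\mapsto g(O_t\theta)$ have $L^2$ norm $O(\delta^{p+1/2})$. By Jackson's inequality on the circle, its Fourier coefficients of order $|q|\ge x$ have squared sum $O(x^{-2p-1})$. This holds uniformly in $g$ and $\theta$.

It remains to pass from circles to the sphere, in the manner of [4, Chapter 4]. For a coordinate plane $\mathfrak p$, let $F_q^{\mathfrak p}g(\theta)$ be the $q$-th Fourier coefficient of $t\mapsto g(O_t\theta)$. The $F_q^{\mathfrak p}$ are orthogonal projections that commute with $\Pi_j$, and $F_q^{\mathfrak p}\Pi_j=0$ for $|q|>j$. The spherical Laplacian is the sum of the squared rotation generators, so
$$\lambda_j\|\Pi_jg\|_2^2=\sum_{\mathfrak p}\sum_{|q|\le j}q^2\|F_q^{\mathfrak p}\Pi_jg\|_2^2.$$
There are $\binom d2$ planes, and $j^2\le\lambda_j$. The terms with $|q|<j/d$ thus contribute at most half of the left side. Bounding $q^2$ by $\lambda_j$ in the other terms and summing over $j\ge k$, we obtain
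$$T_k(g)^2\le2\sum_{\mathfrak p}\sum_{|q|\ge k/d}\|F_q^{\mathfrak p}g\|_2^2\le Ck^{-2p-1}.\qquad∎$$
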